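# Quantization of the Scaling Laws of Local Singular Values for Doubling Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berry and Harlim identify tangent spaces from the scaling laws of the singular values of Gaussian-weighted difference vectors at a base point. We ask which exponents these laws can have when the data is not assumed to lie on a manifold. For every doubling measure on $\mathbb R^m$ we prove that, at almost every base point, if the first $q$ singular values are regularly varying in the bandwidth, then their exponents are integer multiples of $1/2$. This is a higher-order analogue of Marstrand's density theorem. If these singular values are also separated from the remaining ones, which is automatic for $q=m$, then the multiplicity of $1/2$ is the local dimension, and the possible multiplicities are exactly those allowed by Macaulay's theorem on Hilbert functions. We also prove an approximate version for a finite window of bandwidths, which applies to finite data sets that are doubling above their resolution. Examples show that doubling cannot be dropped, and that regular variation cannot be replaced by two-sided power bounds.

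## 1. Introduction

A common way to examine a data set near a point is to compute the singular values of the nearby data and watch them change with the size of the neighborhood. Berry and Harlim [3, Section 3] do this with a Gaussian weight of bandwidth $\epsilon$. They attach to each singular value a *scaling law* $\sigma_l\propto\epsilon^{\alpha_l}$, which they read off from a plateau in the slope of $\log\sigma_l$ against $\log\epsilon$. On a smooth manifold, tangent directions have $\alpha_l=1/2$ and normal directions have $\alpha_l\ge1$. They also intend these slopes for noisy and fractal data, which their theory does not cover.

This raises the question of which scaling laws rough data can have. One would expect a continuum. A curve of class $C^{1,s}$ may leave its tangent line at the rate $r^{1+s}$, which suggests a plateau at $\alpha_2=(1+s)/2$ from which $s$ could be measured.

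In this paper we show that there is no such continuum. Let the data be distributed according to a doubling measure. At almost every point, if the slopes of the first $q$ singular values converge as $\epsilon\to0$, then the limits belong to $\{\frac12,1,\frac32,\dots\}$. A fractional growth rate therefore forces one of the slopes to oscillate forever. If there is also a gap after $\sigma_q$, we determine exactly which lists of exponents occur. For example, if just one exponent equals $1$, then at most one equals $3/2$, whatever the dimension of the data.

The use of local singular values across scales goes back to Broomhead, Jones and King [5]. Tangential and curvature orders on smooth manifolds are computed in [2, 15, 20], and Little, Maggioni and Rosasco [9] treat sampling and noise. For smooth curves of full rank, all the orders were found by Solis [16]; see also [1]. These works derive exponents from assumed regularity. In the opposite direction, power decay of Jones's $\beta$-numbers gives $C^{1,s}$ parametrizations [6], with no restriction on $s\in(0,1)$.

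The closest results to ours are those of Marstrand [10] and Preiss [14]; see also Pigati [13]. They say that if $\mu(B(x,r))/r^s$ has a positive finite limit almost everywhere, then $s$ is an integer and $\mu$ is rectifiable. The blow-ups used there are isotropic, so they erase every singular value of order smaller than $\sqrt\epsilon$. We instead rescale each principal direction by its own singular value. We then adapt an idea of Kirchheim and Preiss [8], who used Gaussian integrals to find analytic equations for the support of a uniformly distributed measure. To our knowledge, no restriction on the smaller singular values of this kind has been published without a smoothness assumption.

In Section 2 we give definitions and background. In Section 3 we show that one anisotropic rescaling serves all nearby base points and all bandwidths. In Section 4 we prove the main results, for a finite window (Theorem 4.2) and in the limit (Theorem 4.3), and give examples. We close with the limitations of the method.

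## 2. Background

We write $X\asymp Y$ if $c^{-1}Y\le X\le cY$, with symmetric matrices compared as quadratic forms. Eigenvalues are listed in decreasing order, and $A_{[j]}$ is the leading $j\times j$ corner of $A$.

### 2.1. Weighted Vectors and Scaling Laws

For a nonzero finite Borel measure $\mu$ on $\mathbb R^m$, define
$$D(x,\epsilon)=\int e^{-|y-x|^2/2\epsilon}d\mu(y),\qquad d\mu_{x,\epsilon}(y)=\frac{e^{-|y-x|^2/2\epsilon}}{D(x,\epsilon)}\,d\mu(y),$$
$$C(x,\epsilon)=\int (y-x)(y-x)^\top d\mu_{x,\epsilon}(y).$$
For an empirical measure, $C$ is the matrix $XX^\top$ of [3]. Let $\sigma_1^2\ge\dots\ge\sigma_m^2$ be its eigenvalues, and put $\sigma_{m+1}=0$. The first dimension estimate of [3] is
$$d_1(x,\epsilon)=\frac{\operatorname{tr}C(x,\epsilon)}{\epsilon}=2\,\frac{\partial\log D}{\partial\log\epsilon}.\tag{1}$$

We say that $\sigma_l$ has the **scaling law** $\alpha_l\in\mathbb R$ at $x$ if it is positive and regularly varying, that is,
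$$\lim_{\epsilon\to0}\sigma_l(x,t\epsilon)/\sigma_l(x,\epsilon)=t^{\alpha_l}\qquad\text{for all }t>0.$$
This holds if $\sigma_l\sim c\,\epsilon^{\alpha_l}$ with $c>0$, and also if $\partial\log\sigma_l/\partial\log\epsilon\to\alpha_l$.

For $0<\eta<1$, a point $x\in\operatorname{supp}\mu$ has an **$\eta$-plateau** at $\epsilon$ with exponents $\alpha\in\mathbb R^q$ if $\sigma_q(x,\epsilon)>0$ and
$$\left|\log\frac{\sigma_l(x,t\epsilon)}{t^{\alpha_l}\sigma_l(x,\epsilon)}\right|\le\eta\qquad\text{for }l\le q,\quad \eta\le t\le1/\eta .$$
The plateau is **separated** if also $\sigma_{q+1}\le\eta\,\sigma_q$ throughout this window. Regular variation is locally uniform in $t$ [4, Theorem 1.2.1]. So scaling laws for $\sigma_1,\dots,\sigma_q$ give an $\eta$-plateau at all small $\epsilon$, for each $\eta$.

### 2.2. Doubling Measures

We call $\mu$ **$K$-doubling above $r_0$** if $\mu(B(x,2r))\le K\mu(B(x,r))$ for all $x\in\operatorname{supp}\mu$ and $r\ge r_0$. It is **doubling** if this holds for some $K$ and all $r>0$. Volume measures of compact submanifolds and Ahlfors regular fractal measures are doubling.

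Let $x\in\operatorname{supp}\mu$ and $\sqrt\epsilon\ge r_0$. Summing over dyadic annuli gives
$$D(x,\epsilon)\asymp\mu(B(x,\sqrt\epsilon)),\qquad \int|y-x|^4d\mu_{x,\epsilon}\le\kappa^2\epsilon^2,\qquad d_1(x,\epsilon)\le\kappa,\tag{2}$$
with constants depending only on $K$. By (1), for $t\ge1$,
$$D(x,t\epsilon)\le t^{\kappa/2}D(x,\epsilon),\qquad \mu_{x,\epsilon}\le t^{\kappa/2}\mu_{x,t\epsilon}.\tag{3}$$

### 2.3. Analytic Functions and Admissible Lists

Call $(k_1,\dots,k_q)$ **admissible** if it is the list of degrees of distinct nonconstant monomials $p_1,\dots,p_q$ in variables $u_1,\dots,u_d$, where $p_l=u_l$ for $l\le d$ and every nonconstant proper divisor of $p_l$ occurs earlier. Thus $d$ is the number of entries equal to $1$.

By Macaulay's theorem [17, Theorem 2.2], a nondecreasing list of positive integers is admissible exactly when its multiplicities $h_k$ satisfy $h_{k+1}\le h_k^{\langle k\rangle}$ for all $k\ge1$. Here $0^{\langle k\rangle}=0$, and $h^{\langle k\rangle}=\sum_{i=j}^k\binom{n_i+1}{i+1}$ if $h=\sum_{i=j}^k\binom{n_i}{i}$ with $n_k>\dots>n_j\ge j\ge1$.

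Order multi-indices by degree and then lexicographically. The *initial exponent* of a nonzero analytic function at $z\in\mathbb R^d$ is the first multi-index in its Taylor series with nonzero coefficient. Put $\gamma_t(y)=(2\pi t)^{-d/2}e^{-|y|^2/2t}$. For a fixed small ball $B$ about $z$, put
$$\|h\|_t^2=\int_B\gamma_t(y-z)|h(y)|^2dy.$$
Part (b) below is a form of the classical prolongation property of fundamental forms [7].

**Lemma 2.1.** *(a) If $g_1,\dots,g_j$ are analytic near $\bar B$ with distinct initial exponents $\beta_i$, then $\|\sum c_ig_i\|_t^2\asymp\sum c_i^2t^{|\beta_i|}$ as $t\to0$. The $\|\cdot\|_t$-distance from another such analytic function to their span is either zero or $\asymp t^{k/2}$ for an integer $k$.*

*(b) Let $V$ be a finite-dimensional space of analytic functions on a ball. For $z$ in a dense open subset, the monomials given by the initial exponents of $V$ at $z$ are closed under division.*

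*Proof.* (a) The lowest homogeneous parts of the $g_i$ are linearly independent. The Gram matrix of the functions $t^{-|\beta_i|/2}g_i$ converges to the Gram matrix of these parts in $L^2(\gamma_1)$. A function outside the span has a new initial exponent after an element of the span is subtracted, which gives the second statement.

(b) Let $h$ be the vector formed by a basis of $V$. Then $\beta$ is not an initial exponent exactly when $\partial^\beta h(z)$ is a combination of the $\partial^{\beta'}h(z)$ with $\beta'<\beta$. Locally, finitely many derivatives span, so the ranks of all these families are locally constant on a dense open set. There the coefficients of the combination can be chosen smooth. Differentiating shows that $\beta+e_i$ is not an initial exponent either. ∎

**Lemma 2.2.** *Let $G(z,\omega,t)$ be a polynomial in $\omega\in\mathbb R^N$ with coefficients real analytic on $\mathcal U\times(0,\infty)$, where $\mathcal U$ is a ball. Suppose that for each $z$ exactly one $\omega=w(z)$ satisfies $G(z,\omega,t)=0$ for all $t$. Then $w$ is analytic on some smaller ball.*

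*Proof.* By analyticity in $t$, $w(z)$ is the only real zero of the polynomial $\int_1^2G(z,\cdot,t)^2dt$. Its coefficient vector $c(z)$ is analytic. Among polynomials of bounded degree, those with exactly one real zero form a semialgebraic set, and that zero is a semialgebraic function of the coefficients. By analytic cell decomposition [19], this set is a finite union of analytic submanifolds, on each of which the zero is analytic. Their preimages under $c$ are finitely many locally closed sets covering $\mathcal U$. One of them has nonempty interior. ∎

## 3. Anisotropic Rescaling Near a Plateau

Throughout this section $\eta_n\to0$, the measure $\mu_n$ is $K$-doubling above $\sqrt{\eta_n}$, and $2\alpha^n\to a\in(0,\infty)^q$. We set $a_l=a_q$ for $l>q$. A **plateau sequence** consists of points $x_n$ that have an $\eta_n$-plateau for $\mu_n$ at bandwidth $1$ with exponents $\alpha^n$. We omit $n$ from $C$, $D$ and $\sigma_l$, and all inequalities are meant for large $n$. Since nothing is assumed about the last $m-q$ singular values, we use
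$$\tilde C(x,t)=C(x,t)+\sigma_q(x,t)^2I .$$

### 3.1. Graded Matrices

A **grading** is a partition of $\{1,\dots,m\}$ into consecutive blocks $I_1,\dots,I_p$, together with diagonal matrices $S_n$ equal to $s_{i,n}>0$ on $I_i$, where $s_{i+1,n}/s_{i,n}\to0$. Let $q'=m-|I_p|$, and let $\Pi$ be the coordinate projection onto the last block. The next lemma is standard; compare [18].

**Lemma 3.1.** *Let $0\le A_n\to A$ with $A_{[q']}>0$. Write $A=URU^\top$, where $U$ is block lower triangular with identity diagonal blocks and $R=\operatorname{diag}(R_1,\dots,R_p)$. Then the eigenvalues of $S_nA_nS_n$ with indices in $I_i$, divided by $s_{i,n}^2$, converge to the eigenvalues of $R_i$.*

*Proof.* The corresponding factors $U_n$ and $R^{(n)}$ of $A_n$ converge, so $S_nU_nS_n^{-1}\to I$. By the min-max principle, the eigenvalues of $S_nA_nS_n$ are $1+o(1)$ times those of the block diagonal matrix $S_nR^{(n)}S_n$. ∎

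### 3.2. Changing the Bandwidth

A grading is **adapted** to a plateau sequence if $\tilde C(x_n,1)\asymp S_n^2$. This forces $q\in I_p$. Every plateau sequence has an adapted grading once we rotate each $\mu_n$ to diagonalize $C(x_n,1)$ and pass to a subsequence.

**Lemma 3.2.** *Let $S_n$ be adapted to $x_n$. Then $S_n^{-1}C(x_n,t)S_n^{-1}$ is bounded for each $t>0$, and along a subsequence it converges for all $t$. Every such limit $A(t)$ has $A(t)_{[q']}>0$, and its factors $U(t)$, $R(t)$ satisfy the following.*

*(i) The exponent $a_l$ is constant on each block. For $l\le q$, the eigenvalue of $R_i(t)$ with index $l\in I_i$ is $c_lt^{a_l}$ with $c_l>0$.*

*(ii) The matrix $\tilde A(t)=A(t)+c_qt^{a_q}\Pi$ is positive definite. There is a function $\theta(L)\to0$ as $L\to\infty$ such that*
$$\tilde A(t)\le\theta(L)\,\tilde A(Lt)\qquad\text{for all }t>0,\ L\ge1.\tag{4}$$

*Proof.* Fix $t\le t'$. By (3) and the plateau condition, $\tilde C(x_n,t)\le c\,\tilde C(x_n,t')$. The determinants of these matrices are comparable, because the $l$-th eigenvalue of $\tilde C$ is within a factor $2$ of $\sigma_{\min(l,q)}^2$. Hence the reverse inequality also holds with another constant, and
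$$\tilde C(x_n,t)\asymp\tilde C(x_n,1)\qquad\text{for each fixed }t.\tag{5}$$
This gives boundedness and $A(t)_{[q']}>0$. The subsequence exists by Helly's selection theorem, since $D$ and $DC$ increase with $t$.

Lemma 3.1 and the plateau condition give the eigenvalues in (i). They remain ordered for all $t\in(0,\infty)$, so their exponents agree within each block.

For (ii), $U\Pi=\Pi$ gives $\tilde A=U(R+c_qt^{a_q}\Pi)U^\top$. So $\tilde A\asymp GG^\top$ uniformly in $t$, where $G(t)=U(t)\operatorname{diag}(t^{a_l/2})$. By (3), $\tilde A(t)\le2^{\kappa/2}\tilde A(t')$ for $t\le t'\le2t$. Thus the matrices $G(2t)^{-1}G(t)$ are uniformly bounded. They are lower triangular with diagonal entries $2^{-a_l/2}$.

Expand a product of $k$ such matrices into diagonal and strictly lower triangular parts. Terms with $m$ or more strictly lower triangular factors vanish. Therefore
$$\|G(2^kt)^{-1}G(t)\|\le c\,k^m2^{-k\min_l a_l/2},$$
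which proves (4). ∎

### 3.3. Changing the Base Point

Let $\|\cdot\|'\le b\|\cdot\|$ be seminorms on affine functions with $\|1\|=\|1\|'=1$. For any constant $c$ we have $|c|\le\|\ell\|'+b\|\ell-c\|$. Hence
$$\|\ell\|\le(1+b)\inf_c\|\ell-c\|+\|\ell\|'.\tag{6}$$
Together with (4), this prevents a plateau point from being an outlier in the rescaled coordinates.

**Lemma 3.3.** *If $x_n,x_n'$ are plateau sequences with $|x_n-x_n'|\le2$, then*
$$\tilde C(x_n,1)\asymp\tilde C(x_n',1),\qquad (x_n-x_n')(x_n-x_n')^\top\le c\,\tilde C(x_n,1).$$

*Proof.* It suffices to prove the bounds along a subsequence of any given subsequence, so we may apply Lemma 3.2 at $x_n$. Since $S_n^{-1}\tilde C(x_n,t)S_n^{-1}\to\tilde A(t)$, there is an $L$ with $C(x_n,1/L)\le\frac1{16}\tilde C(x_n,1)$.

Apply (6) to $\ell(y)=v\cdot(y-x_n)$, with the $L^2$ norms of $\mu_{x_n,1}$ and $\mu_{x_n,1/L}$. This is allowed by (3). Since $\|\ell\|'\le\frac14(\|\ell\|+\sigma_q|v|)$, we obtain
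$$C(x_n,1)\le c\operatorname{Cov}(\mu_{x_n,1})+\tfrac12\sigma_q(x_n,1)^2I .$$

The inequality $|y-x_n'|^2\le2|y-x_n|^2+8$, its symmetric counterpart and (3) give $\mu_{x_n,1}\le c\,\mu_{x_n',2}$. By (5), the covariance above is therefore at most $c\,\tilde C(x_n',1)$. Comparing $q$-th eigenvalues gives $\sigma_q(x_n,1)\le c\,\sigma_q(x_n',1)$, and hence $\tilde C(x_n,1)\le c\,\tilde C(x_n',1)$. The reverse bound follows by symmetry. For the last claim, integrate
$$(v\cdot(x_n-x_n'))^2\le2(v\cdot(y-x_n))^2+2(v\cdot(y-x_n'))^2$$
against $\mu_{x_n,1}$. ∎

## 4. Quantization of the Scaling Laws

We first treat plateaus that occur at an increasingly dense set of base points. The main theorems then follow by covering arguments.

### 4.1. Rigidity of a Dense Plateau

**Theorem 4.1.** *Let $\eta_n,\mu_n,\alpha^n$ and $a$ be as in Section 3. Let $E_n\ni0$ be sets of points having an $\eta_n$-plateau at bandwidth $1$ with exponents $\alpha^n$. Suppose that every point of $\operatorname{supp}\mu_n\cap B(0,1)$ is within $\eta_n$ of $E_n$. Then $a_1,\dots,a_q$ are integers.*

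*If also $\sigma_{q+1}(0,1)/\sigma_q(0,1)\to0$, then $(a_1,\dots,a_q)$ is admissible and $d_1(0,1)\to\#\{l\le q:a_l=1\}$.*

*Proof.* We may pass to subsequences freely. We call the situation of the last sentence the *separated case*.

**Step 1: the limit object.** Normalize $D(0,1)=1$, diagonalize $C(0,1)$, and take a grading $S_n$ adapted to $x_n=0$. Consider the positive semidefinite matrix-valued measures
$$\Lambda_n=F_nF_n^\top\mu_n,\qquad F_n(y)=(1,S_n^{-1}y)\in\mathbb R^{1+m}.$$
By (3) and Lemma 3.2, $\int e^{-|y|^2/2t}\,d\operatorname{tr}\Lambda_n$ is bounded for every $t$. So we may assume that $\Lambda_n\to\Lambda$ vaguely, with convergence of all integrals of polynomials times Gaussians. The upper left entry of $\Lambda$ is $\nu=\lim\mu_n$.

If $y_n\in\operatorname{supp}\mu_n$ converge to $y$, doubling bounds $\mu_n(B(y_n,r))$ from below for each $r>0$. Hence $y\in\operatorname{supp}\nu$. In particular,
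$$0\in\operatorname{supp}\nu,\qquad\operatorname{supp}\Lambda\subset\operatorname{supp}\nu.\tag{7}$$

Define real analytic functions $\Gamma$, $\bar w$ and $\Sigma\ge0$ of $(z,t)$ by
$$\Gamma(z,t)=\frac{\int e^{-|y-z|^2/2t}d\Lambda}{\int e^{-|y-z|^2/2t}d\nu}=\begin{pmatrix}1&\bar w^\top\\ \bar w&\Sigma+\bar w\bar w^\top\end{pmatrix},$$
and put
$$A(z,\omega,t)=\Sigma+(\omega-\bar w)(\omega-\bar w)^\top.$$

Let $Z=\operatorname{supp}\nu\cap B(0,1)$. For $z\in Z$ choose $x_n\in E_n$ converging to $z$. By Lemma 3.3, $S_n$ is adapted to $x_n$ and $S_n^{-1}x_n$ is bounded. Let $w(z)$ be a limit point of the latter sequence. Along the corresponding subsequence,
$$S_n^{-1}C(x_n,t)S_n^{-1}\to A_z(t):=A(z,w(z),t).$$
So Lemma 3.2 applies to each $A_z$. In particular $A_z(t)\to0$ as $t\to0$.

**Step 2: $\nu$ is flat.** Let $H$ be the linear span of $\operatorname{supp}\nu$, and let $d=\dim H$. If $d=0$, then by (7) the nonzero matrix $A_0(t)$ is independent of $t$. This is impossible, so $d\ge1$.

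For $z\in Z$, the singular values $\sigma_l^\nu(z,t)$ of $\nu$ are positive exactly for $l\le d$. For $l\le q$, passing to the limit gives
$$\sigma^\nu_l(z,t)^2=t^{a_l}\sigma_l^\nu(z,1)^2\le\kappa t\qquad\text{for all }t>0.$$
Hence $a_l=1$ for $l\le\min(d,q)$. If $d>q$, we are not in the separated case and the proof is complete. Assume from now on that $d\le q$.

For fixed $t$, the function $\Theta(z)=d_1^\nu(z,t)-d_1^\nu(z,1)$ is analytic on $H$ and vanishes on $Z$. Suppose $\Theta\not\equiv0$. Choose $z\in Z$ at which its order of vanishing is least. Some derivative of $\Theta$ then vanishes on $Z$ and has gradient $v\ne0$ at $z$. Thus $|v\cdot(y-z)|\le c|y-z|^2$ on $\operatorname{supp}\nu$. The fourth moment bound in (2) passes to $\nu$ and gives $\sigma^\nu_d(z,t)^2=O(t^2)$, a contradiction.

So $d_1^\nu(z,t)$ is independent of $t$ for every $z\in H\cong\mathbb R^d$. By (1), $\gamma_t*\nu=\exp(\varphi(z)+\psi(z)\log t)$ for smooth $\varphi,\psi$. The heat equation becomes
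$$2\psi/t=\Delta\varphi+\Delta\psi\log t+|\nabla\varphi+\nabla\psi\log t|^2,$$
which forces $\psi=0$. Then $\gamma_t*\nu$ is positive and harmonic, hence constant. Therefore $\nu$ is a multiple of Lebesgue measure on $H$, and $d_1(0,1)\to d$. We multiply $\Lambda$ by a constant to make this multiple $1$.

Now $Z$ is the unit ball of $\mathbb R^d$, and $\Gamma=\gamma_t*\Lambda$ by (7). Since $A_z(t)\to0$, at every $z\in Z$ we have
$$\Sigma\to0,\qquad \bar w\to w(z),\qquad \Gamma\to(1,w(z))(1,w(z))^\top\qquad(t\to0).\tag{8}$$
The Gaussian averages of a positive measure tend to infinity almost everywhere with respect to its singular part, and to its density Lebesgue almost everywhere. So $\Lambda=(1,w)(1,w)^\top dy$ on $Z$. Consequently, as $t\to0$,
$$A_z(t)=\big(\text{Gram matrix of the }w_l-w_l(z)\text{ for }\|\cdot\|_t\big)+O(e^{-c/t}).\tag{9}$$

**Step 3: fully controlled blocks are analytic.** Put $j=q$ in the separated case and $j=q'$ otherwise. Then $j\ge d$. Indeed, $d=q$ implies separation, and $d<q$ implies $I_1=\{1,\dots,d\}$.

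In the separated case, the rows of $\Lambda$ belonging to coordinates $l>q$ vanish. By (8), so do those of $A_z$, and hence those of $R_p$. In both cases, therefore, $R_{[j]}$ has the eigenvalues $c_lt^{a_l}$ with $l\le j$. Writing $e_i=a_1+\dots+a_i$, we get
$$\det A_z(t)_{[j]}=t^{e_j}\det A_z(1)_{[j]},\qquad \det A_z(t)_{[i]}\asymp t^{e_i}\quad(i\le j),\tag{10}$$
and $\tilde A_z(t)_{[j]}\le2A_z(t)_{[j]}$.

By (4), there is an $L$ with $A_z(t/L)_{[j]}\le\frac14A_z(t)_{[j]}$ for all $t$. Also $\Gamma(z,t/L)\le L^{d/2}\Gamma(z,t)$. Applying (6) to the seminorms defined by these two matrices gives
$$A_z(t)_{[j]}\le c_z\,\Sigma(z,t)_{[j]}\qquad\text{for all }t>0.\tag{11}$$

Now suppose that $\omega\in\mathbb R^j$ solves
$$\det A(z,\omega,t)_{[j]}=t^{e_j}\det A(z,\omega,1)_{[j]}\qquad\text{for all }t.\tag{12}$$
With all vectors and matrices cut to their first $j$ coordinates, the left side is
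$$\det\Sigma\cdot\big(1+(\omega-\bar w)^\top\Sigma^{-1}(\omega-\bar w)\big).$$
By (10) and (11), $\det\Sigma\ge c\,t^{e_j}$, so the second factor is bounded. Then $|\omega-\bar w|^2\le c\|\Sigma\|$. By (8), $\omega=(w_1(z),\dots,w_j(z))$. This vector does solve (12), by (10). Lemma 2.2 now shows that $w_1,\dots,w_j$ are analytic on a ball $\mathcal U\subset Z$.

By (9) and (10), the functions $1,w_1,\dots,w_j$ are linearly independent on $\mathcal U$. Choose $z\in\mathcal U$ at which Lemma 2.1(b) holds for all the spaces $\operatorname{span}(1,w_1,\dots,w_i)$, $i\le j$. Each space has one initial exponent $\beta_i$ that the previous one lacks. Lemma 2.1(a), (9) and (10) give $e_i=|\beta_1|+\dots+|\beta_i|$. So $a_i=|\beta_i|$. Since $a_1=\dots=a_d=1$, the list $(a_1,\dots,a_j)$ is admissible and has exactly $d$ entries equal to $1$.

This completes the separated case. Otherwise, by Lemma 3.2(i), it remains to show that $b:=a_q$ is an integer.

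**Step 4: the last block.** Let $f$ be the last block of $w$. The Schur complement $R_p(z,t)$ of $A_z(t)$ has largest eigenvalue $\rho(z)t^b$ with $\rho(z)>0$.

We first show that $\rho$ is constant. Fix $z,z'\in Z$ and $\lambda>1$. For large $t$ we have $\gamma_t(y-z')\le\lambda^d\gamma_{\lambda t}(y-z)$ for all $y$. Hence
$$A_{z'}(t)\le\lambda^{d+1}A_z(\lambda t)+c_\lambda\,(w(z)-w(z'))(w(z)-w(z'))^\top .$$
By (4), the last term is at most $o(1)\tilde A_z(\lambda t)$ as $t\to\infty$. Schur complements are monotone, so $\rho(z')\le\lambda^{d+1+b}\rho(z)$. Let $\lambda\to1$ and exchange $z$ and $z'$.

For $z\in\mathcal U$, replace $f(z)$ in $A_z(t)$ by a variable $\phi$. The formula for a rank-one update shows that the Schur complement becomes
$$R^0(z,t)+\chi(z,t)\,(\phi-g(z,t))(\phi-g(z,t))^\top .$$
Here $R^0\ge0$ is the Schur complement of $\Sigma$. Using subscripts $1$ and $2$ for the first $q'$ coordinates and the rest, and writing $\xi=(w(z)-\bar w)_1$, we have
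$$g=\bar w_2+\Sigma_{21}\Sigma_{11}^{-1}\xi,\qquad \chi=(1+\xi^\top\Sigma_{11}^{-1}\xi)^{-1}.$$
These functions are analytic on $\mathcal U\times(0,\infty)$. By (11), $\chi(z,\cdot)$ has a positive lower bound. Moreover,
$$P(z,t):=\rho t^bI-R^0(z,t)\ \ge\ \chi\,(f-g)(f-g)^\top.\tag{13}$$

*Claim.* After shrinking $\mathcal U$, there is an analytic family of subspaces $W(z)$, with orthogonal projections $\pi(z)$, such that $\pi f$ is analytic and
$$\max_{v\in W(z),\,|v|=1}v^\top R_p(z,t)v=\rho t^b\qquad\text{for all }t.\tag{14}$$

Suppose first that $\det P\not\equiv0$. Shrink $\mathcal U$ so that, for each $z$, $P(z,t)$ is invertible outside a discrete set of $t$. The vector $\phi=f(z)$ solves
$$\det\big(P-\chi(\phi-g)(\phi-g)^\top\big)=0\qquad\text{for all }t.$$
Any solution satisfies $\chi(\phi-g)^\top P^{-1}(\phi-g)=1$ wherever $P$ is invertible. So $\chi|\phi-g|^2\le\rho t^b$, and $\phi=\lim_{t\to0}g(z,t)$. The solution is thus unique. By Lemma 2.2, $f$ is analytic on a smaller ball, and we take $W$ to be the whole space.

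Suppose next that $\det P\equiv0$. Let $\Omega$ be the open set where $P$ has maximal rank. Let $W(z)$ be spanned by the kernels of $P(z,t)$ with $(z,t)\in\Omega$. Near a point where $\dim W$ is largest, $W$ has a basis of analytic sections $v_i(z)\in\ker P(z,t_i)$. By (13), $v_i\cdot f=v_i\cdot g(\cdot,t_i)$, so $\pi f$ is analytic there. For such $z$, all $t$ outside a discrete set have $(z,t)\in\Omega$, and a unit vector in $\ker P(z,t)$ attains (14). Continuity gives (14) for all $t$. This proves the claim.

**Step 5: $b$ is an integer.** Suppose that it is not. Fix $z\in\mathcal U$, and let $V$ be the span of the $w_l-w_l(z)$ with $l\le q'$. Choose a basis $h_i$ of $V$ with distinct initial exponents, of degrees $k_i$. By (10), the inverse of $A_z(t)_{[q']}$ grows at most polynomially as $t\to0$. So (9) gives, for unit vectors $v$,
$$v^\top R_p(z,t)v=\operatorname{dist}_t\big(v\cdot(f-f(z)),V\big)^2+O(e^{-c/t}).\tag{15}$$

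Thus there are vectors $c_i(t)$ with $\|f-f(z)-\sum c_i(t)h_i\|_t=O(t^{b/2})$. Lemma 2.1(a) gives $|c_i(t)-c_i(t')|=O(t^{(b-k_i)/2})$ for $t\le t'\le2t$. We sum this over dyadic scales. If $k_i<b$, then $c_i(t)=c_i^0+O(t^{(b-k_i)/2})$ for some $c_i^0$. If $k_i>b$, then $c_i(t)=O(t^{(b-k_i)/2})$. Hence the analytic function $T=f(z)+\sum_{k_i<b}c_i^0h_i$ satisfies $\|f-T\|_t=O(t^{b/2})$.

The function $\hat f=\pi f+(I-\pi)T$ is analytic, and $f-\hat f=(I-\pi)(f-T)$. For a unit vector $v\in W(z)$ we have $(I-\pi(y))v=O(|y-z|)$. Therefore
$$\|v\cdot(f-\hat f)\|_t\le c\sqrt t\,\|f-T\|_{2t}=O(t^{(b+1)/2}).$$
By (14) and (15),
$$\max_{v\in W(z),\,|v|=1}\operatorname{dist}_t\big(v\cdot(\hat f-f(z)),V\big)\asymp t^{b/2}.$$
The left side is comparable to the maximum over a fixed basis of $W(z)$. By Lemma 2.1(a), it is zero or comparable to $t^{k/2}$ with $k$ an integer. This is a contradiction. ∎

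### 4.2. A Finite Window of Bandwidths

In the next theorem the exponents may vary from point to point, and $\mu$ may be the empirical measure of a finite data set.

**Theorem 4.2.** *For all $m$, $K$ and $\delta\in(0,1)$ there are constants $M,c>0$ with the following property. Let $\epsilon>0$, $0<\eta<1$ and $q\le m$. Let $\mu$ be a probability measure on $\mathbb R^m$ that is $K$-doubling above $\sqrt{\eta\epsilon}$. Then, outside a set of measure at most $M\eta^c$, every $\eta$-plateau at $\epsilon$ with exponents $\alpha\in[\delta,1/\delta]^q$ satisfies*
$$\max_{l\le q}|\alpha_l-k_l/2|<\delta$$
*for some positive integers $k_l$. If the plateau is separated, then $(k_1,\dots,k_q)$ can be chosen admissible.*

*Proof.* We prove the first statement. For the second, read "separated plateau" and "admissible list" throughout. Let $\mathcal B\subset[\delta,1/\delta]^q$ be the compact set of exponents violating the conclusion.

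There is an $\eta_0=\eta_0(m,K,\delta)\in(0,1/2)$ with the following property. Suppose that a measure is $K$-doubling above $\sqrt{\eta_0}\,r$, and that all points of a set $E$ have an $\eta_0$-plateau at $r^2$ with the same exponents in $\mathcal B$. Then
$$\text{each }B(x,r),\ x\in E,\text{ contains a point }y\text{ of the support with }\operatorname{dist}(y,E)\ge\eta_0r.\tag{16}$$
Otherwise, translated and rescaled counterexamples with $\eta_0\to0$ would contradict Theorem 4.1.

We may assume $\eta\le\eta_0/4$. Choose a finite $\tau$-net in $\mathcal B$, where $\tau\log(1/\eta_0)=\eta_0/2$. For a point $\alpha^*$ of the net, let $E$ be the set of points having an $\eta$-plateau at $\epsilon$ with exponents within $\tau$ of $\alpha^*$. Whenever
$$2\sqrt{\eta\epsilon}/\eta_0\le r\le\sqrt\epsilon,$$
these points have an $\eta_0$-plateau at $r^2$ with exponents $\alpha^*$. So (16) holds for all such $r$.

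Let $N(r)$ be the open $r$-neighborhood of $E$. Take a maximal $4r$-separated set $\{x_i\}\subset E$, and points $y_i$ as in (16). The balls $B(y_i,\eta_0r/2)$ are disjoint and lie in $N(2r)\setminus N(\eta_0r/2)$. The balls $B(y_i,7r)$ cover $N(2r)$. By doubling,
$$\mu(N(\eta_0r/2))\le(1-c_0)\,\mu(N(2r))$$
with $c_0=c_0(K,\eta_0)>0$. This can be iterated at least $c'\log(1/\eta)-c''$ times, so $E$ lies in a set of measure $O(\eta^c)$. Summing over the net completes the proof. ∎

### 4.3. The Limit of Small Bandwidth

**Theorem 4.3.** *Let $\mu$ be a finite doubling measure on $\mathbb R^m$. For $\mu$-almost every $x$ and every $q\le m$, if $\sigma_1,\dots,\sigma_q$ have scaling laws $\alpha_1,\dots,\alpha_q$ at $x$, then:*

*(a) each $2\alpha_l$ is a positive integer;*

*(b) if $\sigma_{q+1}(x,\epsilon)/\sigma_q(x,\epsilon)\to0$, then $(2\alpha_1,\dots,2\alpha_q)$ is a nondecreasing admissible list, and*
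$$\lim_{\epsilon\to0}d_1(x,\epsilon)=\lim_{r\to0}\frac{\log\mu(B(x,r))}{\log r}=\#\{l\le q:\alpha_l=\tfrac12\}.$$

*Conversely, every nondecreasing admissible list of length $q\le m$ occurs in (b) at almost every point of some doubling measure.*

*Proof.* Normalize $\mu$ to have mass one. Since $\sigma_q\le\dots\le\sigma_1\le\sqrt{\kappa\epsilon}$, we have $\frac12\le\alpha_1\le\dots\le\alpha_q$.

Fix $\delta$ and $\eta$. Consider the points whose scaling laws lie in $[\delta,1/\delta]^q$ and miss the asserted lists by at least $\delta$. Each lies in the exceptional set of Theorem 4.2 at $\epsilon=1/i$ for all large $i$. By Fatou's lemma, they lie in a set of measure at most $M\eta^c$. Let $\eta\to0$, and then take the union over $\delta=\frac12,\frac13,\dots$. This proves (a) and admissibility.

For an admissible list $k$ and integers $i,n\ge2$, let $E(k,n,i)$ be the set of points having a $1/n$-plateau with exponents $k/2$ at every $\epsilon<1/i$. Almost every $x$ is a $\mu$-density point of each of these sets that contains it [11, Corollary 2.14]. By doubling, each such set is $o(r)$-dense in $\operatorname{supp}\mu\cap B(x,r)$.

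Let such an $x$ be as in (b), and take any sequence of bandwidths tending to zero. If $n\to\infty$ slowly enough, Theorem 4.1 applies to the rescalings about $x$. This gives the limit of $d_1$. The local dimension follows from (1) and (2).

For the converse we may take $m=q$, since we can append zero coordinates. Let $p_l$ be the monomials of the list, and let $\mu$ be the image of Lebesgue measure on $[0,1]^d$ under $\Phi=(p_1,\dots,p_q)$. This map is bi-Lipschitz, so $\mu$ is doubling. At an interior point $u$, closure under division gives
$$\Phi(u+h)-\Phi(u)=L\,(p_1(h),\dots,p_q(h))^\top\tag{17}$$
with $L$ invertible.

Put $S=\operatorname{diag}(\epsilon^{k_l/2})$ and substitute $h=\sqrt\epsilon\,v$. This gives $C=LS(\mathcal G+o(1))SL^\top$, where $\mathcal G>0$ is the Gram matrix of the $p_l$ for a nondegenerate Gaussian. Write $L=OT$ with $O$ orthogonal and $T$ upper triangular. Since the list is nondecreasing, $S^{-1}TS$ has an invertible limit. Lemma 3.1 then gives $\sigma_l\sim c_l\epsilon^{k_l/2}$ with $c_l>0$. ∎

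### 4.4. Examples

In the first three examples, $\mu$ is the image of Lebesgue measure on a compact parameter interval, and it is doubling.

**Exceptional points exist.** At the origin of the curve $(u,|u|^b)$, $|u|\le1$, with $b>1$, the matrix $C$ is diagonal and the scaling laws are $(1/2,b/2)$. So a null set must be excluded in Theorem 4.3.

**Growth rates are not quantized.** Fix $0<s<1$ and consider the graph of $f$ over $[0,1]$, where
$$f'(u)=\sum_{i\ge0}2^{-si}\operatorname{dist}(2^iu,\mathbb Z).$$
The function $f'$ is $s$-Hölder, so $\sigma_2\le c\,\epsilon^{(1+s)/2}$. At the midpoint of each dyadic interval of length $2^{-i}$, $f'$ differs from its chord by $2^{-si}/2$. So at an interior point $u$ the rescalings
$$v\mapsto r^{-1-s}\big(f(u+rv)-f(u)-rvf'(u)\big)$$
are precompact in $C^1[-1,1]$ as $r\to0$, and none of their limits is affine. Their $L^2$ distance from the affine functions is therefore bounded below. It follows that $\sigma_2\asymp\epsilon^{(1+s)/2}$, while $\sigma_1\sim\sqrt\epsilon$. By Theorem 4.3, the slope of $\log\sigma_2$ fails to converge at almost every point.

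**Quantization does not come from smoothness.** Let $\zeta$ be positive, continuous and nowhere differentiable on $[0,1]$. Let $\Phi=(u,f_2,\dots,f_m)$ with $f_l''=\zeta(u)u^{l-2}$. Then (17) holds with $p_1(h)=h$ and, for $l\ge2$,
$$p_l(h)=\int_0^h(h-v)\,\zeta(u+v)\,v^{l-2}\,dv\sim\frac{\zeta(u)}{l(l-1)}\,h^l .$$
The argument following (17) gives $\sigma_l\sim c_l\epsilon^{l/2}$ for all $l\le m$ at every interior point. Yet $f_2$ has a third derivative nowhere.

**Doubling cannot be dropped.** For $s>0$, let $\mu$ be length measure on $[0,1]\times\{0\}$ plus the measure $y_2^{s-1}dy_1dy_2$ on $(0,1)^2$. At each interior point of the segment, $C_{11}\sim\epsilon$, $C_{22}\sim c\,\epsilon^{1+s/2}$, and $C_{12}$ is exponentially small. The scaling laws are $(\frac12,\frac12+\frac s4)$ on a set of positive measure. Here the background has vanishing relative mass but determines $\sigma_2$, so the inclusion (7) fails.

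## 5. Conclusion

The rule in [3] that a scaling law is either $1/2$ or at least $1$ was derived for smooth manifolds. We have shown that it holds almost everywhere for every doubling measure, provided the larger singular values also have scaling laws. It is the first case of a general quantization in steps of $1/2$. Theorem 4.2 gives the same restriction approximately on a long finite window. Roughness alone therefore cannot produce an accurate, widespread plateau at another value, although background clutter can.

Several problems remain. The constants in Theorem 4.2 come from compactness, so we have no explicit window length. We do not know whether admissibility holds without separation, or whether the scaling law of a single $\sigma_l$ is quantized when the larger singular values oscillate. Finally, the proof uses two features of the construction in [3]: the Gaussian weight and the centering at the base point. The centering is what makes the unknown $\omega$ appear in (12). For local principal components centered at the local mean, that equation is lost, and our argument does not decide the question.
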